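\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cW}{\mathcal W}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Polylogarithmic Approximation for the Quadratic Surface Support Vector Machine with 0-1 Loss Function on Log-Concave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel-free soft quadratic surface support vector machine with 0-1 loss function ($L_{0/1}$-SQSSVM) is nonconvex and discontinuous, and the convergence theory of its solvers is local. We prove a global guarantee. Suppose that $n\ge{\rm poly}(m,1/\varepsilon)$ points are drawn independently from an unknown log-concave density on $\R^m$ and labeled arbitrarily, or that each class is drawn from its own log-concave density. With high probability, polynomially many eigendecompositions and convex quadratic programs produce a local minimizer that competes with every quadratic surface. If that surface violates a fraction $t$ of the margin constraints, the comparison replaces $t$ by $t\cdot{\rm polylog}(1/t)+\varepsilon$ and leaves the regularizer unchanged. Consequently, quadratic classifiers can be learned properly and agnostically under every log-concave density with error $\opt\cdot{\rm polylog}(1/\opt)+\varepsilon$. The previous polynomial-time bound for this class of distributions was of order $\opt^{1/3}$. Our polylogarithmic factor has a large exponent, but it depends on neither the dimension nor the density.
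\end{abstract}

\begin{IEEEkeywords}
0-1 loss function, soft quadratic surface support vector machine, log-concave distribution, agnostic learning, cutting-plane method.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{upport} vector machines \cite{CV} classify data $(x^1,y_1),\dots,(x^n,y_n)\in\R^m\times\{-1,1\}$ by balancing the margin of a hyperplane against its training errors. To obtain curved boundaries without choosing a kernel, Dagher \cite{Dagher} used the zero set of a function
$$h(x)=\tfrac12x^TWx+b^Tx+c,\qquad W=W^T,$$
and Luo et al. \cite{Luo} gave a soft-margin version. Wu, Yang and Ye \cite{Wu} charged a fixed price $\lambda>0$ for each violated constraint. This gives the $L_{0/1}$-SQSSVM model
\begin{equation}\label{model}
\min_{h}\ J(h):=f(h)+\lambda v(h),\qquad f(h)=\sum_{i=1}^n\tfrac12\|Wx^i+b\|^2,\qquad v(h)=|\{i: y_ih(x^i)<1\}|.
\end{equation}

Building on \cite{ZPXQ}, Li and Song \cite{LS} study first- and second-order optimality conditions for \eqref{model} and the local quadratic convergence of a Newton method. They note that the output depends on the starting point. In fact, local minimality alone says nothing about accuracy: the constant $h\equiv1$ is a local minimizer for every data set. The robustness that motivates the 0-1 loss is a property of points whose objective value is small. We ask whether such points can be computed efficiently.

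Both an assumption on the data and some approximation are needed. For arbitrary data, it is NP-hard to find a quadratic classifier noticeably better than guessing, even when an almost perfect one exists \cite{DOSW}. For Gaussian points with arbitrary labels, lattice assumptions rule out error $\opt+\varepsilon$ in time ${\rm poly}(m,1/\varepsilon)$, already for hyperplanes \cite{DKR}. Here $\opt$ is the least error in the class.

For hyperplanes, the standard assumption is log-concavity. It covers Gaussian and exponential laws and the uniform law on every convex body. Awasthi, Balcan and Long \cite{ABL} achieve error $O(\opt)+\varepsilon$ for homogeneous hyperplanes under isotropic log-concave laws, and Zheng \cite{Zheng} treats affine hyperplanes under all log-concave densities.

Less is known for quadratic surfaces. Diakonikolas, Kane and Stewart \cite{DKS} obtain error of order $\opt^{1/3}$, up to logarithms, for log-concave laws with known low-degree moments. Diakonikolas et al. \cite{DKKLZ} obtain $O_a(\opt^{1-a})$ for every $a>0$, but only for the Gaussian law and with a decision list as output. They leave nearly linear error as an open question. Both works allow any fixed degree and also tolerate corrupted points, which we do not consider. Diakonikolas, Kane and Ma \cite{DKM} give a quasi-polynomial approximation scheme under log-concave laws for polynomials that depend on a bounded number of directions.

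We obtain nearly linear error for all quadratic surfaces under all log-concave densities. For an absolute constant $C_0$, put
\begin{equation}\label{Gamma}
\Gamma(t)=t\,\bigl(C_0+\log(1/t)\bigr)^{C_0}\quad(0<t\le1),\qquad\Gamma(0)=0 .
\end{equation}
The following results hold with high probability once $n\ge{\rm poly}(m,1/\varepsilon)$.\\
(a) Suppose that the points are a log-concave sample with arbitrary labels, or that each class is a log-concave sample. We compute in polynomial time a local minimizer $\hat h$ of \eqref{model} such that $J(\hat h)\le f(h)+\lambda n[\Gamma(v(h)/n)+\varepsilon]$ for every $h$ (Theorem \ref{main}).\\
(b) Under either assumption, the method learns a single quadratic surface with test error at most $\Gamma(\opt)+\varepsilon$ (Theorem \ref{learn}). It needs no information about the densities.\\
(c) Consider any subset of a log-concave sample that contains a fraction $\delta\ge\varepsilon$ of the points. We show how to delete at most half of it so that, on the remainder, the fourth moment of every quadratic function is at most ${\rm polylog}(1/\delta)$ times its squared second moment (Theorem \ref{trim}).

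Here polynomial time means polynomially many real arithmetic operations, exponentials, logarithms, symmetric eigendecompositions and convex quadratic programs, all of polynomial size.

Result (c) makes the average of the retained violated constraints a valid cutting plane. Averaging after outlier removal goes back to \cite{BFKV,DV}, where the loss is polynomial in the dimension, and averaged constraints were used to train linear support vector machines in \cite{Joachims}. To remove the dimension, we reweight the data whenever many quadratic functions are small on the subset. The main new step is to show that these reweightings preserve moment bounds, although they need not preserve log-concavity (Theorem \ref{chain}). Its proof uses the localization method \cite{LoSi,FG}, decoupling as in \cite{CTV}, and a real analogue of the principle that biased polynomials have low rank \cite{GT}.

\section{Preliminaries}
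A \emph{quadric} is a polynomial of degree at most two, and a \emph{quartic} is one of degree at most four. The quadrics on $\R^m$ form a space of dimension $N=\binom{m+2}{2}$. We write $\mu(F)=\int F\,d\mu$, $\|q\|_\mu=\mu(q^2)^{1/2}$, $t_+=\max\{t,0\}$ and $[n]=\{1,\dots,n\}$. For $U\ge0$, the probability measure proportional to $e^{-U}\mu$ is denoted by $\mu_U$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. From now on, $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{definition}
A probability measure is \emph{log-concave} if, on the affine hull of its support, it has a density whose logarithm is concave. It is \emph{isotropic} if it has mean zero and identity covariance.
\end{definition}

Log-concavity is preserved by affine images, conditioning on convex sets and weak limits \cite{Borell}. It is also preserved by $\mu\mapsto\mu_U$ when $U$ is convex.

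\begin{lemma}\cite{CW}\label{cw}
Let $\mu$ be log-concave and let $p$ be a polynomial of degree at most $k\le4$ with $\|p\|_\mu>0$. For $t\ge1$ and $s>0$,
\begin{align}
\|p\|_{L^t(\mu)}&\le(Ct)^k\|p\|_{L^1(\mu)},\label{mom}\\
\mu\bigl(|p|\ge s\|p\|_{L^1(\mu)}\bigr)&\le C\exp(-cs^{1/k}),\label{tail}\\
\mu\bigl(|p|\le s\|p\|_\mu\bigr)&\le Cs^{1/k}.\label{small}
\end{align}
\end{lemma}

\begin{lemma}\label{iso}
Let $\pi$ be isotropic and log-concave on $\R^d$, with density $g$.\\
(i) \cite{Klartag} Every polynomial $p$ satisfies ${\rm Var}_\pi(p)\le C\log(2d)\,\pi(\|\nabla p\|^2)$.\\
(ii) \cite[Theorem 5.14]{LV} If $\|z\|\le1/9$, then $g(z)\ge2^{-3d-4}\sup g$.
\end{lemma}

The next lemma is a version of the localization theorem with several constraints \cite{LoSi,FG}. Its proof, like all proofs in this paper, is in the appendix.

\begin{lemma}\label{loc}
Let $\mu$ have a log-concave density on $\R^m$. Let $F_1,\dots,F_s$ be continuous functions, each bounded in absolute value by a multiple of $1+\|x\|^8$. There is a log-concave measure $\mu'$, supported on an affine subspace of dimension at most $s+1$, such that $\mu'(F_i)=\mu(F_i)$ for all $i$.
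\end{lemma}

\begin{definition}
A sample with empirical measure $\hat\mu$ is \emph{$\gamma$-representative} for $\mu$ if $|\hat\mu(F)-\mu(F)|\le\gamma$ for all functions $F$ of the forms
$$\mathbf 1_{\{U\le s\}},\qquad e^{-U}q^2,\qquad e^{-U}(q^4-s)_+,$$
where $U\ge0$ is a quartic, $q$ is a quadric with $\|q\|_\mu=1$, and $s\ge0$.
\end{definition}

\begin{lemma}\label{sample}
Let $\gamma,\beta\in(0,1/2)$. A sample of $n\ge(m\log(2/\beta)/\gamma)^C$ independent points from a log-concave density on $\R^m$ is $\gamma$-representative with probability at least $1-\beta$.
\end{lemma}

\section{Quadrics that are small on a common set}
In this section $L\ge L_0$ is an integer, where $L_0$ is a sufficiently large absolute integer. We study sets of measure at least $e^{-L}$, using the parameters
\begin{equation}\label{param}
D=L^{200},\qquad r=L^{402},\qquad\eta=r^{-10}.
\end{equation}
None of them depends on $m$. By \eqref{small}, a quadric satisfies $q^2\ge ce^{-4L}\|q\|_\mu^2$ outside a set of measure $e^{-L}/2$. Hence, for log-concave $\mu$ and $U\ge0$,
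\begin{equation}\label{lower}
\mu(U\le1)\ge e^{-L}\quad\Longrightarrow\quad\mu(e^{-U}q^2)\ge e^{-6L}\|q\|_\mu^2\ \text{ for every quadric }q .
\end{equation}

\subsection{Approximate convexity in low dimension}
Let $Q=(q_1,\dots,q_l)$ be a vector of quadrics with Hessians $W_1,\dots,W_l$. Define the bilinear map $\cW(\xi,\zeta)=(\xi^TW_i\zeta)_{i\le l}$ and put $\|\cW\|_F^2=\sum_i\|W_i\|_F^2$.

\begin{lemma}\label{dec}
Let $\pi$ be isotropic and log-concave on $\R^d$, and let $\xi,\zeta$ be independent standard Gaussian vectors in $\R^d$. For $s>0$,
\begin{equation}\label{bil}
\PP\bigl(\|\cW(\xi,\zeta)\|\le Cd^3s\bigr)\ge c\,\pi(\|Q\|\le s)^4 .
\end{equation}
Moreover, $\|\cW\|_F\le Cd^3\,\pi(\|Q\|^2)^{1/2}$.
\end{lemma}

Many quadrics can be small on the same set because they share a linear factor, as $x_1x_2,\dots,x_1x_{D+1}$ do. For Gaussian $x$, their mean square is close to the convex function $x_1^2$. The next proposition shows that this convexity is a general phenomenon.

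\begin{proposition}\label{convex}
Let $\pi$ be log-concave and supported on an affine subspace of dimension at most $r$. Let $Q=(q_1,\dots,q_D)$ be quadrics with
$$\pi(QQ^T)\preceq4I\qquad\text{and}\qquad\pi(\|Q\|^2\le r^{-9})\ge e^{-2L}.$$
Then there is a nonnegative convex quadric $R$ such that $P=\|Q\|^2/D$ satisfies $\|P-R\|_{L^1(\pi)}\le L^{-9}$.
\end{proposition}

\subsection{Reweighting in arbitrary dimension}
\begin{definition}\label{adm}
Let $Q_1,\dots,Q_T$ be vectors of $D$ quadrics each, where $0\le T\le L^2$. Put $P_j=\|Q_j\|^2/D$, $U_0=0$ and $U_j=P_1+\dots+P_j$. The sequence is \emph{admissible} for $\mu$ if
$$\tfrac12I\preceq\mu_{U_{j-1}}(Q_jQ_j^T)\preceq2I\quad(1\le j\le T),\qquad\mu(U_T\le\eta)\ge e^{-L}.$$
\end{definition}

\begin{theorem}\label{chain}
Let $\mu$ have a log-concave density on $\R^m$, with $m$ arbitrary, and let $Q_1,\dots,Q_T$ be admissible for $\mu$. Then the following assertions hold.\\
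(i) $T<L^2$.\\
(ii) Every quadric $q$ with $\mu_{U_T}(q^2)=1$ satisfies $\mu\bigl(e^{-U_T}(q^4-L^9)_+\bigr)\le e^{-2L}$.
\end{theorem}

\begin{remark}
We do not claim that $U_T$ is nearly convex on $\R^m$. For a fixed $q$, the theorem concerns fewer than $r$ integrals. Lemma \ref{loc} therefore reduces it to dimension at most $r$, where Proposition \ref{convex} applies. A direct comparison with a Gaussian law would lose powers of $m$. For example, $\|x\|^2$ has variance less than $4$ on the isotropic Euclidean ball and variance $2m$ under the standard Gaussian law. A product of many balls has many such quadrics.
\end{remark}

\section{Cutting-plane method}
We first turn Theorem \ref{chain} into a trimming procedure. We then use the trimmed sets to generate cuts for \eqref{model}.

\subsection{Trimming a subset of the sample}
Let $x^1,\dots,x^n$ be a sample and let $M\subseteq[n]$ be nonempty. For a set $A\subseteq M$ and a quartic $U\ge0$, define two quadratic forms on the space of quadrics:
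\begin{equation}\label{forms}
H(q)=\frac{\sum_{i=1}^ne^{-U(x^i)}q(x^i)^2}{\sum_{i=1}^ne^{-U(x^i)}},\qquad S(q)=\frac1{|M|}\sum_{i\in A}q(x^i)^2 .
\end{equation}
If $S$ is much smaller than $H$ in many directions, Algorithm \ref{alg1} reweights the sample. If there are only a few such directions, it deletes the outliers in those directions.

\begin{algorithm}[H]
\caption{Trimming $M$ within the sample $x^1,\dots,x^n$.}\label{alg1}
\begin{algorithmic}
\STATE \textbf{Initialization.} Set $L=L_0+\lceil\log(n/|M|)\rceil$, $A=M$ and $U=0$. Take $D,\eta$ from \eqref{param}.
\LOOP
\STATE Compute the eigenvalues $\omega_1\le\dots\le\omega_N$ of $S$ relative to $H$, with $H$-orthonormal eigenvectors $q_1,\dots,q_N$.
\IF{at least $D$ eigenvalues are at most $\eta^2$}
\STATE (Reweighting) Set $P=D^{-1}\sum_{j\le D}q_j^2$ and $U:=U+P$. Remove from $A$ all $i$ with $P(x^i)>\eta/L^2$.
\ELSIF{some $i\in A$ has $\sum_j(\omega_j^{-1}-\eta^{-2})_+\,q_j(x^i)^2>DL^4$}
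\STATE (Deletion) Remove one such $i$ from $A$.
\ELSE
\STATE \textbf{return} $A$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{trim}
Let $L$ be as in Algorithm \ref{alg1}, and suppose that the sample is $e^{-20L}$-representative for a log-concave density on $\R^m$. Then the algorithm stops within $|M|$ passes. Its output satisfies $|A|\ge|M|/2$ and, for an absolute constant $C_1$,
\begin{equation}\label{hyper}
\frac1{|A|}\sum_{i\in A}q(x^i)^4\le L^{C_1}\Bigl(\frac1{|A|}\sum_{i\in A}q(x^i)^2\Bigr)^2\quad\text{for every quadric }q .
\end{equation}
\end{theorem}

\subsection{Algorithmic design}
\begin{assumption}\label{ass}
One of the following holds, and we know which.\\
(i) The points $x^1,\dots,x^n$ are independent and have a common log-concave density. The labels are arbitrary and may depend on all the points. In this case put $I_1=I_{-1}=[n]$.\\
(ii) Given the labels, the points are independent, and $x^i$ has a log-concave density that depends only on $y_i$. In this case put $I_y=\{i:y_i=y\}$.
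\end{assumption}

A surface with few violations cannot violate the average constraint of a trimmed set, however large those violations are.

\begin{lemma}\label{cut}
Suppose that $A$ satisfies \eqref{hyper} and that all its points have the same label $y$. Then every quadric $h$ with $v(h)\le|A|/(3L^{C_1})$ satisfies
\begin{equation}\label{cuteq}
\frac1{|A|}\sum_{i\in A}y\,h(x^i)\ge1 .
\end{equation}
\end{lemma}

Inequality \eqref{cuteq} is linear in the coefficients of $h$. Put $\|h\|_n^2=n^{-1}\sum_ih(x^i)^2$ and $G(h)=f(h)+(\lambda/n)\|h\|_n^2$. Algorithm \ref{alg2} minimizes $G$ under a growing list of such inequalities.

\begin{algorithm}[H]
\caption{Cutting-plane method for problem \eqref{model}.}\label{alg2}
\begin{algorithmic}
\STATE \textbf{Initialization.} Choose $\varepsilon\in(0,1/2)$. Start with no cuts.
\FOR{$k=0,1,\dots$}
\STATE Minimize $G$ subject to the cuts. If they are infeasible or the minimum exceeds $\lambda(n+1)$, leave the loop.
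\STATE Let $h^k$ be a minimizer and record $\bar h^k=(1+1/n)h^k$. If $v(\bar h^k)\le\varepsilon n/2$, leave the loop.
\STATE Choose the label $y$ for which $M=\{i:y_i=y,\ y\bar h^k(x^i)<1\}$ is larger.
\STATE Trim $M$ within the sample $(x^i)_{i\in I_y}$ by Algorithm \ref{alg1}, and add the cut \eqref{cuteq} for its output $A$.
\ENDFOR
\STATE Let $\bar h$ be a recorded quadric with the least value of $J$.
\STATE \textbf{return} a minimizer $\hat h$ of $f$ subject to $y_ih(x^i)\ge1$ for all $i$ with $y_i\bar h(x^i)\ge1$.
\end{algorithmic}
\end{algorithm}

\subsection{Global approximation}
\begin{theorem}\label{main}
There are absolute constants $C_0$ and $C_2$ with the following property. Let $\varepsilon,\beta\in(0,1/2)$ and $n\ge(m\log(2/\beta)/\varepsilon)^{C_2}$, and suppose that Assumption \ref{ass} holds. With probability at least $1-\beta$, the following assertions hold for all $\lambda>0$ and, in case (i) of the assumption, for all labelings.\\
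(i) Algorithm \ref{alg2} solves $O(n^5)$ convex quadratic programs and $O(n^6)$ eigenvalue problems of order $N$.\\
(ii) Its output $\hat h$ is a local minimizer of \eqref{model}.\\
(iii) With $\Gamma$ as in \eqref{Gamma}, every quadric $h$ satisfies
\begin{equation}\label{oracle}
J(\hat h)\le f(h)+\lambda n\bigl[\Gamma(v(h)/n)+\varepsilon\bigr].
\end{equation}
The same assertions hold when $f$ is replaced by $0$ in the model and in the algorithm.
\end{theorem}

For a random pair $(x,y)$, put $\err(h)=\PP(yh(x)\le0)$, and let $\opt$ be the infimum of $\err(h)$ over all quadrics.

\begin{theorem}\label{learn}
Suppose that $x$ has a log-concave density on $\R^m$, or that it has one conditionally on each label. Let $\varepsilon,\beta\in(0,1/2)$. Given $n\ge(m\log(2/\beta)/\varepsilon)^C$ independent copies of $(x,y)$, run Algorithm \ref{alg2} with $f=0$, $\lambda=1$ and accuracy $\varepsilon/2$. With probability at least $1-\beta$, it returns in polynomial time a quadric $\hat h$ with
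$$\err(\hat h)\le\Gamma(\opt)+\varepsilon .$$
\end{theorem}

\begin{remark}
The exponents have not been optimized, and the proof allows $C_1=16100$. The theorems therefore concern polynomial-time solvability and the behavior as $\opt\to0$, uniformly in the dimension. We make no claim of practical efficiency for the parameters \eqref{param}.
\end{remark}

\section{Conclusion}
On a log-concave sample of sufficient polynomial size, a local minimizer of the $L_{0/1}$-SQSSVM model with a global guarantee can be found in polynomial time. The guarantee loses a dimension-free polylogarithmic factor and an additive $\varepsilon$ in the fraction of violations. It yields proper agnostic learning of quadratic surfaces with nearly linear error under every log-concave density.

Degree two is used in Proposition \ref{convex}: the common factors of quadrics are affine, so their squares are convex. Our argument does not cover higher degrees or corrupted points, and it does not decide whether a constant factor is possible for all log-concave densities.

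\appendix

\section*{Proof of Lemma \ref{loc}}
We use the bisection argument of \cite{LoSi}. We may assume that $m\ge s+2$. Add the function $F_{s+1}=\|x\|^{10}$, and subtract constants so that $\mu(F_i)=0$ for all $i\le s+1$. Enumerate the pairs $(z,E)$ in which $z\in\mathbb Q^m$ and $E$ is a subspace of dimension $s+2$ with a rational basis.

Put $K_0=\R^m$. Suppose that $K_{l-1}$ is closed and convex, has positive measure, and satisfies $\int_{K_{l-1}}F_i\,d\mu=0$ for all $i$. For the $l$-th pair $(z,E)$, the map
$$\theta\mapsto\Bigl(\int_{K_{l-1}\cap\{\langle\theta,x-z\rangle\ge0\}}F_i\,d\mu\Bigr)_{i\le s+1}$$
is continuous and odd on the unit sphere of $E$. By the Borsuk--Ulam theorem it has a zero. The corresponding hyperplane splits $K_{l-1}$ into two closed parts on which all the integrals vanish. Let $K_l$ be a part of positive measure.

The normalized restrictions of $\mu$ to the sets $K_l$ are log-concave and have the same tenth moment. A subsequence therefore converges weakly to a log-concave measure $\mu'$ supported on $K=\bigcap_lK_l$. Uniform integrability gives $\mu'(F_i)=0$ for $i\le s$.

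If $\dim K\ge s+2$, the projection of $K$ onto some listed $E$ has nonempty interior, and this interior contains the projection of some rational $z$. This is impossible, since $K$ lies on one side of the hyperplane chosen for $(z,E)$.\hfill$\square$

\section*{Proof of Lemma \ref{sample}}
The sets $\{U\le s,\ q^2>t\}$, with $U$ a quartic and $q$ a quadric, form a class of VC dimension $O(m^4)$. By the VC inequality \cite[Section 8.3]{Ver} and the bounded differences inequality, with probability at least $1-\beta/2$ their empirical and true measures all differ by at most
$$\Delta=C\sqrt{(m^4+\log(2/\beta))/n}.$$
This covers the first form of $F$.

Let $\Phi$ be the sum of the squares of an $L^2(\mu)$-orthonormal basis of the quadrics. Then $\mu(\Phi)=N$, and $q^2\le\Phi$ whenever $\|q\|_\mu=1$. Put $B=n^{1/8}$. By \eqref{tail}, all sample points satisfy $\Phi\le B$, except with probability $Cn\exp(-c(B/N)^{1/4})\le\beta/2$.

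In the other two forms of $F$, replace $q^2$ by $\min\{q^2,B\}$. This leaves $\hat\mu(F)$ unchanged and, by \eqref{mom}, changes $\mu(F)$ by at most $\mu(\Phi^3)/B\le CN^3/B$. Since $e^{-U}=\int_0^\infty e^{-s}\mathbf 1_{\{U\le s\}}ds$, the modified function is a mixture of indicators of the above sets, with total weight at most $B^2$. Hence $|\hat\mu(F)-\mu(F)|\le B^2\Delta+CN^3/B\le\gamma$.\hfill$\square$

\section*{Proof of Lemma \ref{dec}}
Let $g$ be the density of $\pi$, and let $\tilde g(x)=(1+1/d)^{-d}g(x/(1+1/d))$ be the density of its dilate. We have
$$\frac{x-z}{1+1/d}=\frac d{d+1}\,x+\frac1{d+1}(-dz).$$
For $\|z\|\le1/(9d)$, log-concavity and Lemma \ref{iso}(ii) therefore give $\tilde g(x-z)\ge g(x)/(16e)$.

Put $\sigma^2=1/(324d^3)$. By Markov's inequality, $\|\sigma(\xi+\zeta)\|\le1/(9d)$ with probability at least $1/2$. Hence $g(x)\le C\,\E\tilde g(x-\sigma\xi-\sigma\zeta)$ for all $x$. Integrating over $\Omega=\{\|Q\|\le s\}$, we find a point $x_0$ such that
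$$\PP(x_0+\sigma\xi+\sigma\zeta\in\Omega)\ge c\,\pi(\Omega).$$
Take independent standard Gaussian vectors $\xi_0,\xi_1,\zeta_0,\zeta_1$. By two applications of the Cauchy--Schwarz inequality, all four points $x_0+\sigma\xi_i+\sigma\zeta_j$ lie in $\Omega$ with probability at least $c\,\pi(\Omega)^4$. On this event, the vector
$$\sum_{i,j\in\{0,1\}}(-1)^{i+j}Q(x_0+\sigma\xi_i+\sigma\zeta_j)=\sigma^2\cW(\xi_0-\xi_1,\zeta_0-\zeta_1)$$
has norm at most $4s$. It has the law of $2\sigma^2\cW(\xi,\zeta)$, which proves \eqref{bil}.

For $Q\ne0$, take $s=2\pi(\|Q\|^2)^{1/2}$, so that $\pi(\Omega)\ge3/4$. The quartic $\|\cW(\xi,\zeta)\|^2$ has mean $\|\cW\|_F^2$, and it is at most $Cd^6s^2$ with probability at least $c$. Applying \eqref{small} to the Gaussian law gives $\|\cW\|_F^2\le Cd^6s^2$.\hfill$\square$

\section*{Proof of Proposition \ref{convex}}
For a point mass, take $R$ constant. Otherwise, after an affine change of variables, $\pi$ is isotropic on $\R^d$ with $1\le d\le r$. Lemma \ref{dec} gives
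\begin{equation}\label{start}
\|\cW\|_F^2\le r^8,\qquad\PP\bigl(\|\cW(\xi,\zeta)\|^2\le Cr^{-3}\bigr)\ge ce^{-8L}.
\end{equation}

\emph{Step 1: removing a few directions makes $\cW$ small.}
For orthogonal projections $\Pi_0$ on $\R^D$ and $\Pi_1,\Pi_2$ on $\R^d$, put $\cW'(\xi,\zeta)=\Pi_0\cW(\Pi_1\xi,\Pi_2\zeta)$. The probability bound in \eqref{start} also holds for $\cW'$. Indeed, given $\zeta$ and $(I-\Pi_1)\xi$, the vector $\cW(\xi,\zeta)$ is a translate of the centered Gaussian vector $\cW(\Pi_1\xi,\zeta)$. Translation cannot increase the probability of a centered ball \cite{And}. The same argument applies to $\Pi_2$, and $\Pi_0$ does not increase norms.

Let $W_i'$ be the matrices of $\cW'$, and put
$$M_0=\bigl(\langle W_i',W_j'\rangle\bigr)_{i,j},\qquad M_1=\sum_iW_i'W_i'^T,\qquad M_2=\sum_iW_i'^TW_i'.$$
These matrices are positive semidefinite, and each has trace $\tau=\|\cW'\|_F^2$. Suppose that $\tau>r^{-5/2}$, and let $\kappa=\max_l\|M_l\|/\tau$. Write $\xi\xi^T=I+\Xi_1$ and $\zeta\zeta^T=I+\Xi_2$. Then $Y=\|\cW'(\xi,\zeta)\|^2$ satisfies
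$$Y-\tau=\langle M_1,\Xi_1\rangle+\langle M_2,\Xi_2\rangle+\sum_{j,j',k,k'}\Bigl(\sum_i(W'_i)_{jk}(W'_i)_{j'k'}\Bigr)(\Xi_1)_{jj'}(\Xi_2)_{kk'}.$$
The three terms are centered and uncorrelated. The covariance operator of each $\Xi_l$ has norm $2$, and the coefficient array of the last term has Frobenius norm $\|M_0\|_F$. Thus
$${\rm Var}\,Y\le2\|M_1\|_F^2+2\|M_2\|_F^2+4\|M_0\|_F^2\le8\kappa\tau^2.$$
Since $Cr^{-3}\le\tau/2$, inequality \eqref{tail} for the quartic $Y-\tau$ gives
$$ce^{-8L}\le\PP(Y\le\tau/2)\le C\exp(-c\kappa^{-1/8}).$$
Hence $\kappa\ge cL^{-8}$. Choose $l$ attaining $\kappa$, and remove a leading eigenvector of $M_l$ from the range of $\Pi_l$. This replaces $\tau$ by $(1-\kappa)\tau$.

Start with the identity projections and repeat this operation. By \eqref{start}, we reach $\tau\le r^{-5/2}$ after at most $CL^8\log r\le\rho:=L^9$ removals.

\emph{Step 2: most of the quadrics have common factors.}
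Put $E=\ker\Pi_1+\ker\Pi_2$, so that $\dim E\le\rho$. Use orthonormal coordinates $x=(u,w)\in E\times E^\perp$. Consider the vectors $\theta$ in the range of $\Pi_0$ for which $\langle\theta,Q\rangle$ vanishes identically on $E$. They form a subspace of $\R^D$ of dimension
$$D'\ge D-\rho-(\rho+1)^2\ge D-3\rho^2.$$
An orthogonal transformation of $Q$ changes neither $P$ nor the hypotheses. We may therefore assume that this subspace is spanned by the first $D'$ coordinate vectors. With $\tilde u=(1,u)$, there are then matrices $B_i$ such that
$$q_i=p_i+e_i,\qquad p_i=\tilde u^TB_iw,\qquad e_i=\tfrac12w^TW_iw\qquad(i\le D').$$
By Step 1 and \eqref{mom}, $\sum_{i\le D'}\|e_i\|_\pi^2\le r^{-5/2}\pi(\|x\|^4)\le1$. It follows that $\|\sum_i\theta_ip_i\|_\pi\le3$ for every unit vector $\theta\in\R^{D'}$. The Cauchy--Schwarz inequality also gives
\begin{equation}\label{drop}
\Bigl\|P-\frac1D\sum_{i\le D'}p_i^2\Bigr\|_{L^1(\pi)}\le\frac{12\rho^2+6\sqrt D+1}D .
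\end{equation}

We next bound the matrices $B_i$. Any function $p=\tilde u^TBw$ depends on at most $2\rho+1$ orthonormal coordinates, whose joint law is isotropic and log-concave. Let $B^{(0)}$ be the first row of $B$, and let $B'$ consist of the other rows. Lemma \ref{dec}, applied in these coordinates, gives $\|B'\|_F\le C\rho^3\|p\|_\pi$. Moreover,
$$\|B^{(0)}\|=\|B^{(0)}w\|_\pi\le\|p\|_\pi+\|u^TB'w\|_\pi\le\|p\|_\pi+C\rho\|B'\|_F .$$
Thus $\|B\|_F\le C\rho^4\|p\|_\pi$. Let $K_s$ be the matrix whose $i$-th row is the $s$-th row of $B_i$, for $i\le D'$. Applying the last bound to $B=\sum_i\theta_iB_i$ yields $\|K_s\|\le C\rho^4$.

\emph{Step 3: the remaining factors concentrate.}
We have $\sum_{i\le D'}p_i^2=\sum_{s,t}\tilde u_s\tilde u_t\,w^TK_s^TK_tw$. Define
$$R=\frac1D\sum_{s,t}\tilde u_s\tilde u_t\,{\rm tr}(K_s^TK_t)=\frac1D\sum_{i\le D'}\|B_i^T\tilde u\|^2 ,$$
which is a nonnegative convex quadric. The matrix $K_s^TK_t$ has rank at most $D$, so its Frobenius norm is at most $C\rho^8\sqrt D$. By isotropy and Lemma \ref{iso}(i), the function $w^TK_s^TK_tw$ has mean ${\rm tr}(K_s^TK_t)$ and standard deviation at most $C\rho^8\sqrt{D\log r}$. Also $\|\tilde u_s\tilde u_t\|_\pi\le C$ by \eqref{mom}. Apply the Cauchy--Schwarz inequality to each of the at most $(\rho+1)^2$ terms and use \eqref{drop}. We obtain
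$$\|P-R\|_{L^1(\pi)}\le C\rho^{10}\sqrt{\frac{\log r}D}\le CL^{-10}\sqrt{\log L}\le L^{-9},$$
as required.\hfill$\square$

\section*{Proof of Theorem \ref{chain}}
\emph{Step 1: reduction to dimension $r$.}
Fix a quadric $q$ with $\mu_{U_T}(q^2)=1$. Let $\chi:\R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,\eta]$ and equal to $0$ on $[2\eta,\infty)$. Apply Lemma \ref{loc} to the functions
$$e^{-U_j}\ \ (0\le j\le T),\qquad\chi(U_T),\qquad e^{-U_T}q^2,\qquad e^{-U_T}(q^4-L^9)_+$$
and to the entries of $e^{-U_{j-1}}Q_jQ_j^T$ for $1\le j\le T$. There are at most $T+4+TD(D+1)/2<r$ distinct functions. The resulting measure has the same matrices in Definition \ref{adm}, the same normalization of $q$, and the same integral in (ii).

We may therefore assume that $\mu$ is supported in dimension at most $r$, provided that we weaken the last condition of admissibility to
$$\mu(\Omega)\ge e^{-L},\qquad\Omega=\{U_T\le2\eta\}.$$
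In particular, \eqref{lower} applies to every $U_j$.

\emph{Step 2: comparison with log-concave measures.}
We construct nonnegative convex quadrics $R_1,\dots,R_T$ such that, with $V_j=R_1+\dots+R_j$ and $\pi_j=\mu_{V_j}$,
\begin{equation}\label{ind}
\|P_j-R_j\|_{L^1(\pi_{j-1})}\le L^{-9}.
\end{equation}
Here $V_0=0$, and each $\pi_j$ is log-concave. Suppose that $R_1,\dots,R_j$ have been constructed, where $0\le j\le T$. Put $Z_i=\{|P_i-R_i|>L^{-3}\}$ and $Z=\bigcup_{i\le j}Z_i$. By \eqref{tail} and \eqref{ind},
$$\int_{Z_i}e^{-V_{i-1}}d\mu\le\pi_{i-1}(Z_i)\le C\exp(-cL^{3/2}).$$
Outside $Z$ we have $|U_j-V_j|\le1/L$. If $x\in Z$ and $i$ is the first index with $x\in Z_i$, then $|U_{i-1}(x)-V_{i-1}(x)|\le1/L$. Both sequences are nondecreasing, so $e^{-U_j(x)}+e^{-V_j(x)}\le3e^{-V_{i-1}(x)}$. Therefore
$$\int_Z(e^{-U_j}+e^{-V_j})\,d\mu\le CL^2\exp(-cL^{3/2}).$$
By the Cauchy--Schwarz inequality and \eqref{mom}, every quadric $p$ satisfies
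\begin{equation}\label{bad}
\int_Z(e^{-U_j}+e^{-V_j})\,p^a\,d\mu\le e^{-20L}\|p\|_\mu^a\qquad(a=2,4).
\end{equation}
Together with \eqref{lower}, this gives $\mu(e^{-V_j}p^2)=(1+O(1/L))\,\mu(e^{-U_j}p^2)$, uniformly in $p$. The case $p=1$ compares the normalizing constants. Hence
\begin{equation}\label{comp}
\tfrac12\mu_{U_j}(p^2)\le\pi_j(p^2)\le2\mu_{U_j}(p^2)\quad\text{for every quadric }p .
\end{equation}
Similarly,
\begin{equation}\label{mass}
\pi_j(\Omega)\ge\int_\Omega e^{-V_j}d\mu\ge e^{-1/L}\bigl(e^{-2\eta-L}-e^{-20L}\bigr)\ge e^{-2L}.
\end{equation}
If $j<T$, then \eqref{comp} gives $\pi_j(Q_{j+1}Q_{j+1}^T)\preceq4I$. On $\Omega$ we have $\|Q_{j+1}\|^2\le2D\eta\le r^{-9}$. Proposition \ref{convex} now supplies $R_{j+1}$. This completes the construction, and \eqref{bad}--\eqref{mass} hold for all $j\le T$.

\emph{Step 3: proof of (i).}
By \eqref{comp}, $\pi_{j-1}(P_j)\ge1/4$. By \eqref{small}, $P_j\ge c$ with $\pi_{j-1}$-probability at least $1/2$. Then \eqref{ind} shows that $R_j\ge c/2$ with probability at least $1/4$. Thus $\mu(e^{-V_j})\le(1-c')\mu(e^{-V_{j-1}})$ for an absolute constant $c'>0$. Now \eqref{mass} gives $e^{-2L}\le(1-c')^T$, so $T\le CL<L^2$.

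\emph{Step 4: proof of (ii).}
By \eqref{comp} and \eqref{lower}, $\pi_T(q^2)\le2$ and $\|q\|_\mu^2\le e^{6L}$. Splitting the integral over $Z$ and its complement, we get
$$\mu\bigl(e^{-U_T}(q^4-L^9)_+\bigr)\le2\pi_T\bigl(q^4\mathbf 1_{\{|q|>L^{9/4}\}}\bigr)+e^{-8L}\le C\exp(-cL^{9/8})+e^{-8L}\le e^{-2L}.$$
The middle inequality uses the Cauchy--Schwarz inequality, \eqref{mom} and \eqref{tail} for $\pi_T$.\hfill$\square$

\section*{Proof of Theorem \ref{trim}}
Let $\mu$ be the log-concave law. The choice of $L$ gives $|M|\ge4e^{-L}n$. Representativeness for the set $\{\|x-x^1\|^2\le0\}$ gives $n\ge e^{20L}$, so $|M|\ge e^{19L}$. Call a state $(A,U)$ \emph{regular} if $|A|\ge|M|/2$ and $U(x^i)\le\eta$ for all $i\in A$.

\emph{Step 1: estimates at a regular state.}
We have $\mu(U\le\eta)\ge2e^{-L}-e^{-20L}\ge e^{-L}$. By \eqref{lower}, the empirical mean of $e^{-U}q^2$ has relative error at most $e^{-14L}$ for every nonzero quadric $q$, including $q=1$. Hence
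\begin{equation}\label{Hcomp}
\tfrac12H(q)\le\mu_U(q^2)\le2H(q).
\end{equation}
In particular, $H$ is positive definite and $H(q)\le Ce^L\|q\|_\mu^2$. By \eqref{small} and representativeness, at most $e^{-L}n\le|M|/4$ sample points satisfy $q^2\le ce^{-4L}\|q\|_\mu^2$. Thus $S(q)\ge ce^{-4L}\|q\|_\mu^2$, and $\omega_1\ge e^{-6L}$.

\emph{Step 2: the number of removed points.}
At a reweighting, $|M|^{-1}\sum_{i\in A}P(x^i)\le\eta^2$. Hence at most $L^2\eta|M|$ points are removed.

Consider a run of consecutive deletions, all made from regular states. The form $H$ is fixed during the run. Regard $S$ as a matrix in a fixed $H$-orthonormal basis, and put
$$\Psi={\rm tr}\,\psi(S),\qquad\psi(\omega)=\begin{cases}\log(\omega/\eta^2)+1-\omega/\eta^2,&0<\omega\le\eta^2,\\0,&\omega>\eta^2.\end{cases}$$
The function $\psi$ is concave, with $\psi'(\omega)=(\omega^{-1}-\eta^{-2})_+$. Therefore $\Psi$ is a concave function of $S$ with gradient $\psi'(S)$. Between two consecutive deletion states, removing $i$ decreases $\Psi$ by at least
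$$\frac1{|M|}\sum_j\psi'(\omega_j)q_j(x^i)^2>\frac{DL^4}{|M|}.$$
At a deletion state, fewer than $D$ eigenvalues are at most $\eta^2$. Step 1 then gives $-6LD\le\Psi\le0$. Hence the run contains at most $1+6|M|/L^3$ deletions.

\emph{Step 3: all states are regular.}
We show by induction that each state is regular and is preceded by fewer than $L^2$ reweightings. This holds initially. After one more pass, there have been at most $L^2$ reweightings and at most $L^2$ runs of deletions. By Step 2, the number of removed points is at most
$$L^4\eta|M|+L^2+6|M|/L\le|M|/2 .$$
Each summand of $U$ is at most $\eta/L^2$ on the current set $A$, so the new state is regular. By Step 1, applied to this state and to the earlier ones, the vectors of quadrics used in the reweightings form an admissible sequence. Theorem \ref{chain}(i) shows that there are fewer than $L^2$ of them, which completes the induction. The algorithm thus stops within $L^2+|M|/2+1\le|M|$ passes, with $|A|\ge|M|/2$.

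\emph{Step 4: the moment inequality.}
At the final state write $q=q'+q''$, where $q'$ is the component in the span of the eigenvectors with $\omega_j\le\eta^2/2$. The two components are orthogonal for both $S$ and $H$. For $i\in A$, the stopping rule gives
$$q'(x^i)^2\le S(q')\sum_{\omega_j\le\eta^2/2}\frac{q_j(x^i)^2}{\omega_j}\le2DL^4S(q).$$
Put $a^2=\mu_U(q''^2)$. Then $a^2\le2H(q'')\le4\eta^{-2}S(q)$, and $\|q''\|_\mu^2\le e^{6L}a^2$ by \eqref{lower}. Since $U\le1$ on $A$, representativeness and Theorem \ref{chain}(ii) give
\begin{align*}
\frac1{|M|}\sum_{i\in A}q''(x^i)^4&\le L^9a^4+\frac{en}{|M|}\,\hat\mu\bigl(e^{-U}(q''^4-L^9a^4)_+\bigr)\\
&\le L^9a^4+e^L(e^{-2L}+e^{-8L})a^4\le2L^9a^4 .
\end{align*}
Using $q^4\le8(q'^4+q''^4)$ and $|A|\ge|M|/2$, we obtain
$$\frac1{|A|}\sum_{i\in A}q(x^i)^4\le16\bigl(4D^2L^8+32L^9\eta^{-4}\bigr)S(q)^2 .$$
Finally, $S(q)\le|A|^{-1}\sum_{i\in A}q(x^i)^2$. By \eqref{param}, this proves \eqref{hyper}.\hfill$\square$

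\section*{Proof of Lemma \ref{cut}}
Put $q=yh-1$ and $K=L^{C_1}$, and let $\E$ denote the average over $A$. If $\E q^2=0$, the claim holds. Otherwise rescale $q$ so that $\E q^2=1$. Then $\E q^4\le K$, and H\"older's inequality gives $\E|q|\ge K^{-1/2}$. The fraction of points of $A$ with $q<0$ is at most $1/(3K)$. Hence
$$\E(-q)_+\le(3K)^{-3/4}K^{1/4}\le\tfrac12K^{-1/2},$$
and $\E q=\E|q|-2\E(-q)_+\ge0$.\hfill$\square$

\section*{Proof of Theorem \ref{main}}
We use only that $f$ is a positive semidefinite quadratic form which is unchanged when a constant is added to $h$. This includes $f=0$.

Choose $C_0$ so that $(C_0+t)^{C_0}\ge12(L_0+1+t)^{C_1}$ for all $t\ge0$. Since $\Gamma'(t)=(C_0+\log(1/t))^{C_0-1}\log(1/t)$, the function $\Gamma$ is increasing and concave on $[0,1]$, and hence subadditive. Also $\Gamma(t)\le C\sqrt t$. We can therefore choose $\varepsilon_0=c\varepsilon^2\le\varepsilon/8$ with $\Gamma(\varepsilon_0)\le\varepsilon/4$. Put
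$$\gamma=\min\bigl\{\varepsilon_0/2,\ (e^{-L_0-1}\varepsilon/4)^{20}\bigr\}.$$
By Lemma \ref{sample}, with probability at least $1-\beta$, each $I_y$ with $|I_y|\ge\varepsilon_0n$ indexes a $\gamma$-representative sample. This event does not involve $\lambda$, or the labels in case (i) of Assumption \ref{ass}. We work on this event. Every set $M$ passed to Algorithm \ref{alg1} has more than $\varepsilon n/4$ elements, so Theorem \ref{trim} applies to every call.

(i) Each feasible quadratic program attains its minimum, because its objective is bounded below on a polyhedron. Points of $A$ satisfy $yh^k(x^i)<n/(n+1)$, while $h^{k+1}$ satisfies the new cut. Thus $\|h^{k+1}-h^k\|_n^2\ge n^{-1}(n+1)^{-2}$. Since $h^{k+1}$ also satisfies the earlier cuts, the optimality of $h^k$ gives
$$G(h^{k+1})\ge G(h^k)+G(h^{k+1}-h^k)\ge G(h^k)+\lambda(n+1)^{-4}.$$
There are therefore $O(n^5)$ iterations, each with at most $n$ eigenvalue problems.

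(ii) Near $\hat h$, every constraint violated by $\hat h$ remains violated. If a nearby $h$ violates an additional constraint, then $\lambda v$ increases by at least $\lambda$, which exceeds the change in $f$. Otherwise $h$ is feasible for the last quadratic program, so $f(h)\ge f(\hat h)$. In both cases $J(h)\ge J(\hat h)$.

(iii) The last step of the algorithm gives $J(\hat h)\le J(\bar h)$, so it suffices to find one recorded quadric that satisfies \eqref{oracle}. Since $G(h^0)=0$, we have $J(\bar h^0)\le\lambda n$. We may thus assume that $f(h)\le\lambda n$.

We first construct a quadric $h'$ with
\begin{equation}\label{comparator}
f(h')\le f(h),\qquad\|h'\|_n^2\le n,\qquad v(h')\le v(h)+\varepsilon_0n .
\end{equation}
If $\|h\|_n\le\sqrt n/2$, take $h'=h$. Otherwise choose $t\in(0,1)$ with $\|th\|_n=\sqrt n/2$. For some label $y$ we have $\sum_{i\in I_y}(th(x^i))^2\ge n^2/8$. Put $h'=th-y$. The first two conditions in \eqref{comparator} then hold.

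A constraint satisfied by $h$ can be violated by $h'$ only if $y_i=y$ and $|th(x^i)|<2$. If $|I_y|<\varepsilon_0n$, the third condition follows. Otherwise, representativeness shows that $th$ has second moment at least $n/16$ under the law of the points indexed by $I_y$. By \eqref{small} and representativeness, the fraction of these points with $|th|\le2$ is at most $Cn^{-1/4}+\gamma\le\varepsilon_0$. This proves \eqref{comparator}. In particular,
$$G(h')\le f(h)+\lambda\le\lambda(n+1).$$

If $h'$ satisfies all the cuts, the loop can end only at an index $k$ with $v(\bar h^k)\le\varepsilon n/2$. Otherwise let $k$ be the first iteration whose cut is violated by $h'$. For the set $M$ of that iteration, Lemma \ref{cut} gives $v(h')>0$ and
$$v(\bar h^k)\le2|M|\le12\bigl(L_0+1+\log(n/|M|)\bigr)^{C_1}v(h').$$
If $|M|\ge v(h')$, the last expression is at most $n\Gamma(v(h')/n)$. If $|M|<v(h')$, then $2|M|$ is already at most this quantity. In all cases, subadditivity gives
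$$v(\bar h^k)\le n\Gamma(v(h)/n)+\varepsilon n/2 .$$
Moreover, $h'$ satisfies every cut used to compute $h^k$, so $f(h^k)\le G(h')\le f(h)+\lambda$. Since $f(h)\le\lambda n$,
$$f(\bar h^k)\le(1+1/n)^2(f(h)+\lambda)\le f(h)+7\lambda .$$
As $\varepsilon n\ge14$, the last two bounds prove \eqref{oracle}.\hfill$\square$

\section*{Proof of Theorem \ref{learn}}
Choose $\varepsilon_0=c\varepsilon^2\le\varepsilon/4$ with $\Gamma(2\varepsilon_0)\le\varepsilon/4$. The sets $\{(x,y):yh(x)\le0\}$ form a class of VC dimension $O(m^2)$. With probability at least $1-\beta/2$, the training error $\widehat\err(h)$ is therefore within $\varepsilon_0$ of $\err(h)$ for all quadrics $h$. Apply Theorem \ref{main} with $\varepsilon/2$ and $\beta/2$.

Fix $h$ with $\err(h)\le\opt+\varepsilon_0$. For all sufficiently large $t$, we have $v(th)/n=\widehat\err(h)\le\opt+2\varepsilon_0$. Since $f=0$ and $\lambda=1$, inequality \eqref{oracle} for $th$ gives
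$$\err(\hat h)\le\frac{v(\hat h)}n+\varepsilon_0\le\Gamma(\opt)+\Gamma(2\varepsilon_0)+\frac\varepsilon2+\varepsilon_0\le\Gamma(\opt)+\varepsilon ,$$
which is the assertion.\hfill$\square$

\end{document}
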